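# The Minimal Search Space of a Random Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In a conditional causal bandit, only the nodes in the minimal globally interventionally superior set (mGISS) of the target need to be tested. How much this saves on a typical graph has so far been measured by simulation. We determine the limit law of the size of the mGISS in Erdős–Rényi DAGs, from constant degree to any vanishing edge density. The target may be fixed in advance or be the node with the most ancestors.

For the latter, the fraction of ancestors retained is not monotone in the degree. It is smallest, of order $\log n/\sqrt n$, near degree $\frac12\log n$. It rises from 0 to 1 in a bounded window around $\log n-2\log\log n$, where it converges to an explicit functional of the Poisson–Dirichlet distribution. Above the window, the number of pruned ancestors times the edge probability has a limit law with mean $\pi^2/3-\zeta(3)$. We also solve the model in which every node has two random parents. There the retained fraction has an elementary limit law with mean $5/3-2\log2$.

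## 1 Introduction

Simoes et al. (2025) introduced *conditional causal bandits*. An agent picks one node of a known causal graph and sets it as a function of an observed context, in order to maximize a target $Y$. They identified the smallest set of nodes that must be tested, the mGISS, and gave a linear-time algorithm, C4, which computes it.

The mGISS contains the parents of $Y$ and is contained in its proper ancestors. Where it falls between these extremes decides whether pruning is worthwhile. On Erdős–Rényi DAGs with 500 nodes, with the node having the most ancestors as target, Simoes et al. measured average retained fractions between 17% and 77%. They attributed the variation to edge density.

We ask for the law behind these numbers: *what is the distribution of the size of the mGISS in a random causal graph?* In particular, when does the mGISS exceed the parent set, when does pruning stop helping, and do two large graphs from the same model benefit equally?

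**Novelty and contributions.** Earlier work on random DAGs counts the ancestors of a node (Section 8). The mGISS depends on how the paths from those ancestors intersect. To our knowledge, no asymptotic result on its size was known. We contribute the following.

- (a) An exact description of C4 on an Erdős–Rényi DAG as a deformed Chinese restaurant process, with one martingale for each class of nodes.
- (b) A single asymptotic formula for the size of the mGISS, valid however the number of ancestors compares with the edge probability.
- (c) A proof that selecting the node with the most ancestors changes their number but, asymptotically in total variation, not how they are wired. This gives the phase diagram of the experiment above.
- (d) The limit law for graphs with two parents per node, which shows that average degree does not determine the benefit of pruning.

Proofs are in the appendix.

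## 2 Preliminaries

**The mGISS.** Paths are directed, and $\mathrm{An}(Y)$ includes $Y$. We need only the following result about conditional causal bandits.

**Fact 1 (Connectors; Simoes et al., 2025).** *Process the proper ancestors $V$ of $Y$ in reverse topological order. If $V$ is a parent of $Y$, or its children in $\mathrm{An}(Y)$ have at least two different connectors, then $V$ is its own connector. Otherwise $V$ inherits the common connector of those children. The mGISS is the set of nodes that are their own connector.*

The nodes with a given connector form a *class*. We write $A=|\mathrm{An}(Y)|$ and let $M$ be the size of the mGISS, which is the number of classes. The *retained fraction* is $\rho=M/(A-1)$.

**Erdős–Rényi DAGs.** The nodes are $[n]=\{1,\dots,n\}$. For $i<j$, the edge $j\to i$ is present independently with probability $p$. We regard this graph as the restriction of the same random graph on all positive integers. Put
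$$q=1-p,\quad \lambda=-\log q,\quad \ell=\log(1/p),\quad g(m)=1-q^m,\quad f(m)=q^{-m}-1 .$$
We call $d=\lambda n$ the *degree*. When $d=O(\log n)$, it differs from the expected total degree by $o(1)$.

We write $o_P(1)$ for a quantity tending to zero in probability, $O_P(1)$ for a tight one, and $\Rightarrow$ for convergence in law. "Whp" means with probability tending to one.

**The Poisson–Dirichlet distribution.** In the Chinese restaurant process, customer $b$ joins a given table of size $m$ with probability $m/b$ and opens a new table with probability $1/b$. The ranked table proportions converge almost surely, in the $1$-norm, to a random probability vector $P=(P_1,P_2,\dots)$. Its law is denoted $\mathrm{PD}(1)$. A size-biased pick from $P$ is uniform on $[0,1]$ (Pitman, 2006). Hence, for $k\ge2$, the sums
$$S_k=\sum_iP_i^k$$
are almost surely less than one and satisfy $\mathbb E S_k=1/k$.

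## 3 The Connector Partition as a Restaurant Process

We first separate the labels of the ancestors from their wiring.

**Definition 2 (Skeleton).** List the ancestors of a node $v$ in the infinite graph as $v=v_1<v_2<\cdots$, and call $j$ the *rank* of $v_j$. The *skeleton* $H_v$ is the graph induced on these nodes, relabelled by rank.

Let $\mathcal F_b$ be generated by the skeleton on ranks $1,\dots,b$. Let $M_b$ count the mGISS nodes among these ranks, so that $M=M_A$.

**Proposition 3 (Restaurant Process).** *For fixed $v$, the skeleton is independent of $(v_j)_{j\ge1}$, and its law $\mu_p$ depends only on $p$. Given $\mathcal F_b$, rank $b+1$ joins a given class of size $m$ with probability $f(m)/f(b)$. With the remaining probability it founds a new class.*

As $p\to0$ with $b$ fixed, this is the ordinary restaurant process. For $b$ of order $1/p$, the convexity of $f$ leaves a substantial probability for new classes, and the class proportions drift. A transformed proportion does not drift.

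For $2\le j\le b$, let $m_j(b)$ count the ranks up to $b$ all of whose paths to rank 1 contain $j$. If $j$ is in the mGISS, this is the size of its class. Set
$$R_j(b)=g(m_j(b))/g(b).$$
Let $R(b)$ be the vector with these entries at the mGISS ranks $j\le b$ and zeros elsewhere.

**Proposition 4 (Conserved Weights).** *Each $R_j(b)$ is a martingale in $b\ge j$. Given $\mathcal F_b$, rank $b+1$ belongs to the mGISS with probability*
$$\beta_b=\frac{\lambda}{f(b)}+r\big(g(b),R(b)\big),\qquad r(u,R)=(1-u)\sum_{k\ge2}\Big(1-\frac1k\Big)\big(1-\|R\|_k^k\big)u^{k-1}.\tag{1}$$

## 4 The Size of the mGISS

**Intuition.** The first few ancestors divide themselves among the parents of $Y$ in Poisson–Dirichlet proportions. By Proposition 4, these proportions persist as weights long after the skeleton has ceased to be a tree. If one parent takes most of the early ancestors, it screens off unusually many of the later ones.

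Summing (1) with $R(b)$ replaced by $P$ leads to
$$\Phi(x,P)=\int_0^x r(1-e^{-y},P)\,dy=\sum_{k\ge2}\frac{k-1}{k^2}(1-S_k)(1-e^{-x})^k\tag{2}$$
and
$$\Psi(P)=\lim_{x\to\infty}\big(x-\Phi(x,P)\big)=\frac{\pi^2}{6}+\sum_{k\ge2}\frac{k-1}{k^2}S_k .$$

By Proposition 3, the next theorem describes any fixed target, conditionally on $A=a$.

**Theorem 5 (Size of the mGISS).** *Let $p\to0$ and $a\to\infty$ at arbitrary rates. The skeleton can be coupled with $P\sim\mathrm{PD}(1)$ so that:*

1. $M_a=(1+o_P(1))\big(\log a+\Phi(\lambda a,P)/\lambda\big)$.
2. *If $\lambda a\to\infty$, then $p(a-M_a)=\Psi(P)+o_P(1)$.*
3. *If $\lambda a^2\to z\in[0,\infty)$, the number of non-parents counted by $M_a$ converges in law to a Poisson variable with random mean $z(1-S_2)/4$.*

Write $\mathrm{Li}_s(u)=\sum_{k\ge1}u^k/k^s$ and $u=1-e^{-x}$. Since $\mathbb ES_k=1/k$,
$$\mathbb E\,\Phi(x,P)=x-2\,\mathrm{Li}_2(u)+\mathrm{Li}_3(u),\qquad \mathbb E\,\Psi(P)=\frac{\pi^2}{3}-\zeta(3)\approx2.088 .\tag{3}$$

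## 5 The Target with the Most Ancestors

Let $Y^*$ be the node with the most ancestors in $[n]$, with ties broken by a fixed order. Let $A^*$ be its number of ancestors. Proposition 3 does not apply to $Y^*$, because rewiring the ancestors of a node changes the ancestor counts of its competitors. This effect turns out to vanish. Define
$$h(d)=-\log(1-e^{-d}).$$

**Theorem 6 (Selection Does Not Bias the Skeleton).** *Let $p\to0$ with $d\ge d_0$ for a constant $d_0>0$. Then*
$$e^{\lambda A^*}-1=(1+o_P(1))\,\frac{\lambda\ell}{h(d)}.\tag{4}$$
*Moreover, the total variation distance between the law of $(A^*,H_{Y^*})$ and $\mathrm{Law}(A^*)\otimes\mu_p$ tends to zero.*

Theorems 5 and 6 together give the phase diagram.

**Corollary 7 (Phase Diagram).** *Under the assumptions of Theorem 6, take $Y=Y^*$. Below, $c$ is constant unless stated otherwise.*

**(a) Constant degree.** *If $d$ is fixed, the mGISS is whp the parent set of $Y$, and*
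$$\rho=(1+o_P(1))\,h(d)\,\frac{\log\log n}{\log n}.$$

**(b) The first non-parents.** *If $d=\frac12\log n-\frac32\log\log n+c$, the number of non-parents in the mGISS converges in law to a Poisson variable with random mean $e^{2c}(1-S_2)/8$.*

**(c) The best pruning.** *If $d=\frac12\log n-\log\log n+c$, then*
$$\frac{\sqrt n}{\log n}\,\rho\ \Rightarrow\ \frac{e^{-c}}2+\frac{e^{c}(1-S_2)}8 .$$
*If instead $|c|\to\infty$, the left side tends to infinity in probability.*

**(d) The critical window.** *If $d=\log n-2\log\log n+c$, then*
$$\rho\Rightarrow\Phi(x,P)/x,\qquad x=\log(1+e^c).$$
*If instead $c\to-\infty$, then $\rho\to0$ in probability.*

**(e) Above the window.** *If $d-\log n+2\log\log n\to\infty$, then $\rho\to1$ in probability and $p(A^*-M)\Rightarrow\Psi(P)$.*

The limit in (d) is not constant, so the variation between graphs does not disappear as they grow. Also, $h$ is decreasing. By (a), of two fixed degrees, the *larger* eventually gives the smaller retained fraction.

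## 6 Graphs with Two Parents per Node

Now let each node $t\in\{2,\dots,n\}$ choose two parents independently and uniformly from $[t-1]$, and let $Y=n$. The average degree tends to 4. Janson (2023) showed that $A$ has order $\sqrt n$.

**Theorem 8 (Two Random Parents).** *Let $U$ be uniform on $[0,1]$ and $\sigma=\sqrt U+\sqrt{1-U}$. Then*
$$\rho\ \Rightarrow\ 1-\sigma+4\log\frac{1+\sigma}{2},\qquad\mathbb E\rho\to\frac53-2\log2\approx0.280 .$$

The limit lies between 0 and 0.339. Thus a target with two parents has an mGISS of order $\sqrt n$. In an Erdős–Rényi DAG of the same average degree, the mGISS of $Y^*$ whp contains only parents.

## 7 Comparison with Experimental Results

We compare the averages reported by Simoes et al. with the leading-order expression $\big(\log a+\mathbb E\Phi(\lambda a,P)/\lambda\big)/a$. We take $p$ to be the expected degree divided by $n-1$, and obtain $a$ from (4) by dropping the error term. No parameter is fitted.

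| Nodes | 500 | 500 | 500 | 500 | 300 | 100 | 20 |
|---|---|---|---|---|---|---|---|
| Expected degree | 2 | 5 | 8 | 11 | 5 | 5 | 5 |
| Reported (%) | 17 | 29 | 62 | 77 | 35 | 47 | 70 |
| Formula (%) | 12 | 32 | 64 | 78 | 38 | 52 | 78 |

The table is an illustration, since our theorems give no error bounds at these sizes. For $n=500$, the optimal degree in Corollary 7(c) is centred near 1.3. All the tested degrees lie above it, which is consistent with the experiments showing only the increasing branch.

## 8 Related Work

Graphical pruning of causal bandits goes back to Lee and Bareinboim (2018). The mGISS, its connectors, and the random-graph experiment are due to Simoes et al. (2025). In the language of flow graphs (Lengauer and Tarjan, 1979), the mGISS is the set of children of $Y$ in the dominator tree of the reversed graph. Our results are therefore also limit laws for the root degree of that tree.

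The Erdős–Rényi DAG was studied by Barak and Erdős (1984). Simon, Crippa and Collenberg (1993) found the exact distribution of the number of nodes reachable from a fixed node. Pittel and Tungol (2001) found the first-order size of the largest such set when $p$ is a constant multiple of $\log n/n$. Equation (4) is a form of their result suited to bounded windows. The main new content of Theorem 6 is its total variation statement.

A single class in Proposition 3 evolves as a two-colour $q$-Pólya urn. Cheliotis and Kouloumpou (2019) obtained the fluid limit of this urn from macroscopic initial counts. In their multicolour version, the probabilities of the existing colours sum to one. Here the deficit creates new classes, and it is the quantity we study.

For the two-parent model, Janson (2023) determined the law of the number of ancestors, and Burghart (2026) studied the overlap between the ancestor sets of two nodes. Both orient the edges oppositely. Our proof of Theorem 8 uses Janson's exploration, supermartingale and division into three phases, and adds the evolution of the classes.

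## 9 Discussion and Conclusion

In both models, the size of the minimal search space is governed by the number of ancestors and by how the earliest ones are divided among the target's parents. That division remains random in the limit. Evaluations of pruning should therefore report its variation between graphs and use more than one graph model.

We have not treated fixed $p$, vanishing degree, or rates of convergence. In Corollary 7(e) we prove convergence in law and compute the mean of the limit, but do not claim convergence of moments.

# Supplementary Material

## A Proofs for the Restaurant Process

**Proof of Proposition 3.** Reveal the nodes in increasing order. When $b$ ancestors have been found, the next node is an ancestor exactly when it has a child among them. This has probability $g(b)$. Whatever the waiting times, the child set of rank $b+1$ in the skeleton is thus a $p$-random subset of $[b]$ conditioned to be nonempty, independent of the past. It lies inside a given set of size $m$ with probability
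$$q^{b-m}g(m)/g(b)=f(m)/f(b).$$
Fact 1 completes the proof. ∎

**Proof of Proposition 4.** Rank $b+1$ is counted by $m_j$ exactly when all its children in the skeleton are. So $m=m_j(b)$ increases with conditional probability $f(m)/f(b)$. Write $m'=m_j(b+1)$. Using $q^mf(m)=g(m)$,
$$\mathbb E[g(m')\mid\mathcal F_b]=g(m)\Big(1+\frac p{f(b)}\Big),$$
$$\mathbb E[g(m')g(m'+1)\mid\mathcal F_b]=g(m)g(m+1)\Big(1+\frac{1-q^2}{f(b)}\Big).$$
Setting $m=b$ in these calculations shows that $g(b)$ and $g(b)g(b+1)$ grow by the same respective factors. Hence both $R_j(b)$ and
$$R_j^+(b)=R_j(b)\,\frac{g(m_j(b)+1)}{g(b+1)}$$
are martingales.

For (1), put
$$\psi(z)=\frac z{1-z}+\log(1-z)=\sum_{k\ge2}\Big(1-\frac1k\Big)z^k,$$
so that $f(m)=\lambda m+\psi(g(m))$. The class sizes sum to $b-1$. With $u=g(b)$ and sums over classes,
$$f(b)\beta_b=f(b)-\sum_jf(m_j)=\lambda+\psi(u)-\sum_j\psi(R_ju).$$
Divide by $f(b)=u/(1-u)$. ∎

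We record two consequences. The identity $g(m+1)=p+qg(m)$ gives
$$R_j^+(b)-R_j(b)^2=R_j(b)\big(1-R_j(b)\big)\frac p{g(b+1)}\ge0 .$$
Also $1/b\le p/g(b)\le p+1/b$. Doob's inequality therefore yields
$$\mathbb E\Big[\sup_{b\ge K}\big(R_j(b)-R_j(K)\big)^2\,\Big|\,\mathcal F_K\Big]\le4R_j(K)(p+1/K)\qquad(j\le K),\tag{5}$$
$$\mathbb E\sup_{b\ge j}R_j(b)^2\le4R_j^+(j)\le8(p+1/j)^2.\tag{6}$$

## B Proof of Theorem 5

**The weights freeze.** For fixed $K$ and $p\to0$, the classes at stage $K$ converge in law to the restaurant process with $K-1$ customers, and $g(m)/g(K)\to m/K$. We can therefore let $K\to\infty$ so slowly that $K^2\le\min(\log a,\ell)$ and the ranked vector $R(K)$ converges in law, in the $2$-norm, to $\mathrm{PD}(1)$. Couple it with $P$ so that their distance is $o_P(1)$.

Let $b^*=\lfloor p^{-3/2}\rfloor$, and let $\tilde R(b)$ keep only the coordinates $j\le b^*$ of $R(b)$. We have $\|R(K)\|_1\le Kp/g(K)\le1+Kp$. By (5) and (6),
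$$\mathbb E\sup_{b\ge K}\|\tilde R(b)-R(K)\|_2^2\le4(1+Kp)(p+1/K)+8\sum_{K<j\le b^*}(p+1/j)^2\to0 .$$
Consequently
$$\Delta:=\sup_{b\ge K}\ \sup_{2\le k\le\infty}\big|\,\|\tilde R(b)\|_k-\|P\|_k\big|=o_P(1).\tag{7}$$

Let $\theta=(1+\|P\|_2)/2<1$. Whp all the norms in (7) are at most $\theta$. In that case, for every finite $k\ge2$,
$$\big|\,\|\tilde R(b)\|_k^k-S_k\big|\le k\theta^{k-1}\Delta\le\Delta/(1-\theta).$$
Since $1-S_k\ge1-S_2>0$, it follows that
$$r(g(b),R(b))=(1+o_P(1))\,r(g(b),P)\quad\text{uniformly for }K\le b\le b^*.\tag{8}$$

The numbers $(1-1/k)(1-S_k)$ increase with $k$ and lie between $(1-S_2)/2$ and 1. So $r(u,P)$ is a power series in $u$ with nonnegative coefficients, and
$$(1-S_2)u/2\le r(u,P)\le u.\tag{9}$$
The upper bound holds for every vector in place of $P$.

**Part 1 when $\lambda a$ is bounded.** Here $a\le b^*$ for small $p$. Since $\lambda/f(b)=1/b+O(\lambda)$,
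$$\sum_{b<a}\lambda/f(b)=\log a+O(1).$$
By monotonicity of $r(\cdot,P)$,
$$\sum_{b<a}r(g(b),P)=\Phi(\lambda a,P)/\lambda+O(1).$$
The first $K=o(\log a)$ terms are negligible. Hence (1) and (8) give $\sum_{b<a}\beta_b=(1+o_P(1))T$, where $T=\log a+\Phi(\lambda a,P)/\lambda$.

The martingale $M_a-\sum_{b<a}\beta_b$ has variance at most $\sum_{b<a}(1/b+g(b))$. This deterministic bound is $O_P(T)$ by (9). As $T\to\infty$, the martingale is $o_P(T)$.

**Part 2.** Fix $x\ge1$ and put $a'=\lfloor x/\lambda\rfloor$. The case just proved, with the same $P$, gives
$$\lambda(a'-M_{a'})=x-\Phi(x,P)+o_P(1).$$
It remains to bound the number of pruned ranks above $a'$.

Fix $\theta_0<1$, and let $\tau$ be the first stage $b\ge a'$ at which some class size $m$ has $g(m)>\theta_0$. Since $f(m)\le\lambda mq^{-m}$,
$$1-\beta_b\le\frac{\lambda b}{(1-\theta_0)f(b)}\qquad(a'\le b<\tau).$$
Summing, the expected number of pruned ranks in $(a',\tau]$ is $O\big(xe^{-x}/((1-\theta_0)\lambda)\big)$. The expected number in $(b^*,\tau]$ is $o(1)$.

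If no rank in $(b^*,\tau]$ is pruned, the classes founded after $b^*$ are singletons through stage $\tau$. If also $\sup_{b\ge K}\|\tilde R(b)\|_\infty\le\theta_0$, no class can trigger the stopping rule, so $\tau=\infty$. By (7), the limiting probability of this is arbitrarily close to one when $\theta_0$ is close to one. Letting $p\to0$, then $x\to\infty$, and then $\theta_0\to1$ proves part 2.

Part 2 implies part 1 when $\lambda a\to\infty$, since both sides are then asymptotic to $a$. Passing to subsequences proves part 1 in general.

**Part 3.** Rank $b+1$ is a parent of the target with conditional probability $p/g(b)=1/b+O(p)$. It is therefore a non-parent in the mGISS with conditional probability
$$\gamma_b=r(g(b),R(b))+O(p)\le\lambda b+O(p).$$
The stages $b<K$ contribute $o(1)$ in expectation. For $K\le b<a$, put
$$\gamma_b'=\max\big(0,1-\|R(K)\|_2^2\big)\,\lambda b/2,$$
which is $\mathcal F_K$-measurable.

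We have $r(u,P)=(1-S_2)u/2+O(u^2)$. With (7) and (8), this shows that $\sum_{K\le b<a}|\gamma_b-\gamma_b'|=o_P(1)$. The sum is bounded, so its expectation tends to zero. Using common uniform variables, the indicators being counted whp agree with Bernoulli$(\gamma_b')$ variables that are independent given $\mathcal F_K$. Finally, $\max_b\gamma_b'\to0$ and $\sum_b\gamma_b'=z(1-S_2)/4+o_P(1)$, which gives the mixed Poisson limit. ∎

## C Proofs for the Target with the Most Ancestors

We use three standard results.

- For independent edges, an increasing and a decreasing event are negatively correlated (Harris, 1960).
- Suppose a martingale has increments bounded by $c$ and total conditional variance at most $V$. It deviates from its start by $y$ with probability at most $2\exp(-y^2/(2V+2cy))$ (Freedman, 1975).
- The number $Z_v(t)$ of ancestors of $v$ in $[t]$ satisfies (Simon et al., 1993)
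$$\Pr(Z_v(t)>k)=\prod_{i=0}^{k-1}\big(1-q^{t-v-i}\big),\qquad0\le k\le t-v,\tag{10}$$
and the probability is zero for larger $k$. This also follows by induction on $t$, since $Z_v$ increases with probability $g(Z_v)$ at each step.

### C.1 Proof of Theorem 6

We show that the winner is decided on an initial segment $[s]$, where the ancestor sets of serious competitors are disjoint. Put
$$s=\min\{n,\lfloor\ell/(10\lambda)\rfloor\},\qquad h_s=h(\lambda s),\qquad L=\ell/h_s .$$
For small $p$ we have $\lambda s\ge d_0$. Thus $s=p^{-1+o(1)}$, $L\to\infty$ and $L\le\ell p^{-1/10}$.

For $v\le s$, let $\mathbf B_v=\mathrm{An}(v)\cap[s]$ and $a_v=|\mathbf B_v|$. At $t=s$, each factor in (10) is at most $e^{-h_s}$. If $v\le1/(\lambda\ell)$ and $k=O(L)$, each factor is $e^{-(1+o(1))h_s}$. So for fixed $\theta>0$,
$$\mathbb E\,\#\{v\le s:a_v\ge\theta L\}=p^{\theta-1+o(1)}.\tag{11}$$

Fix a small $\eta>0$. Choose an integer $K\ge2000/\eta$, and set
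$$\delta=\min\{d_0/2,\ 1/50,\ \eta/(3K)\},\qquad\varepsilon=\delta/2 .$$
Call $v$ a *candidate* if $|a_v-L|\le\varepsilon L$ and $v_K\le\delta/\lambda$. This property depends only on $\mathbf B_v$.

**Step 1: nodes with many ancestors are candidates.** We claim that the expected number of non-candidates with $a_v\ge(1-\varepsilon)L$ is $o(1)$. Those with $a_v>(1+\varepsilon)L$ are covered by (11).

Let $t_0=\lfloor\delta/\lambda\rfloor$. Given $v_K>t_0$, the variable $a_v$ is stochastically dominated by a sum of $K$ independent copies of $Z_{t_0}(s)$. Indeed, the sum starts at $K$, and when its value is $m$ it increases with probability $g(m)$.

By (10) and the convexity of $-\log(1-y)$, each copy exceeds $k$ with probability at most $\exp(-ke^{\lambda t_0}h_s)$. The sum is therefore dominated by $K+\Gamma/(e^{\lambda t_0}h_s)$, where $\Gamma$ is a sum of $K$ independent standard exponentials. It reaches $(1-\varepsilon)L$ with probability at most $p^{(1-\varepsilon)e^\delta-o(1)}$. As $(1-\varepsilon)e^\delta>1$, summing over $v$ proves the claim.

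In particular, the expected number of candidates is $p^{-\varepsilon+o(1)}$.

**Step 2: candidates rarely have rivals.** A *rival* of $v$ is a node $w\in[s]\setminus\mathbf B_v$ with $\mathbf B_w\cap\mathbf B_v\ne\emptyset$ and $a_w\ge3L/4$.

Condition on $\mathbf B_v=\mathbf B$, for a set $\mathbf B$ that makes $v$ a candidate. The graph on $\mathbf B$ is an initial part of a skeleton with law $\mu_p$. No edge enters $\mathbf B$ from $[s]\setminus\mathbf B$, and the edges with heads in $[s]\setminus\mathbf B$ are unconditioned.

Let $G'$ be the graph on $[s]\setminus\mathbf B$, and let $\mathbf B'_w$ be the ancestor set of $w$ in $G'$. An *entry edge* for $w$ is an edge from $\mathbf B$ to $\mathbf B_w'$. Then $\mathbf B_w$ consists of $\mathbf B'_w$ and the ancestors in $\mathbf B$ of the tails of the entry edges. The upper bound in (11) applies to $G'$. Consider five events.

1. One of $v_1,\dots,v_K$ has a child outside $\mathbf B$. This has probability at most $Kp\delta/\lambda\le K\delta$.
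2. Some $v_j$ with $j>K$ has more than $|\mathbf B|/8$ ancestors in $\mathbf B$. With probability $1-O(pL^2)$, each node of $\mathbf B\setminus\{v\}$ has exactly one child in $\mathbf B$. The ancestors of $v_j$ then number $m_j(|\mathbf B|)\le|\mathbf B|R_j(|\mathbf B|)$, by concavity of $g$. By (6), the event has probability at most $512/K+o(1)$.
3. Some $|\mathbf B_w'|$ exceeds $2L$. This has probability at most $p^{1-o(1)}$.
4. Some $w$ with $|\mathbf B_w'|\le2L$ has two entry edges. This has probability at most $s(4pL^2)^2=o(1)$.
5. Some $w$ with $L/2\le|\mathbf B_w'|\le2L$ has an entry edge. This has probability at most $p^{-1/2-o(1)}\cdot4pL^2=o(1)$.

If none occurs, every $w$ with an entry edge has $a_w<L/2+|\mathbf B|/8\le3L/4$. Hence, for small $p$ and uniformly in $\mathbf B$,
$$\Pr(v\text{ has a rival}\mid\mathbf B_v=\mathbf B)\le\eta.\tag{12}$$
With the other edges fixed, having a rival is increasing in $G'$. By Harris's inequality, (12) remains true after further conditioning on a decreasing event of $G'$.

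**Step 3: a candidate exists.** Let $N_0$ count the candidates and $N_1$ those without rivals. By (12), $\mathbb EN_1\ge(1-\eta)\mathbb EN_0$.

If two candidates have intersecting ancestor sets in $[s]$, one is a rival of the other. For disjoint $\mathbf B$ and $\mathbf C$, the events $\{\mathbf B_v=\mathbf B\}$ and $\{\mathbf B_w=\mathbf C\}$ are independent, because they depend on edges with heads in $\mathbf B$ and in $\mathbf C$ respectively. Thus $\mathbb EN_1(N_1-1)\le(\mathbb EN_0)^2$. Since $\mathbb EN_0\to\infty$,
$$\Pr(N_1>0)\ge\frac{(\mathbb EN_1)^2}{\mathbb EN_1^2}\ge(1-\eta)^2-o(1).$$
Let $Y^\circ$ maximize $a_v$, with the same tie-breaking order as $Y^*$. By Step 1, $Y^\circ$ is a candidate with probability $1-O(\eta)$.

**Step 4: champions.** Call a candidate $v$ a *champion* if it would beat every $w\in[s]\setminus\mathbf B_v$, including in tie-breaks, were $a_w$ replaced by $|\mathbf B_w'|$. Given $\mathbf B_v$, this is a decreasing event of $G'$. If $Y^\circ$ is a candidate, it is a champion.

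Conversely, a champion $v$ without rivals equals $Y^\circ$. It beats its own proper ancestors. It beats every $w$ whose ancestor set is disjoint from $\mathbf B_v$, since then $\mathbf B_w=\mathbf B_w'$. All remaining nodes have $a_w<3L/4$.

Let $C$ be the number of champions. At most one has no rival, so Step 2 gives
$$\mathbb EC\le\frac1{1-\eta},\qquad\mathbb E\,\#\{\text{champions with a rival}\}\le\frac\eta{1-\eta}.\tag{13}$$
Thus, with probability $1-O(\eta)$, the node $Y^\circ$ is a champion without rivals.

**Step 5: the leader stays ahead.** We show that, with probability $1-O(\eta)$, we have $Y^*=Y^\circ$ and $f(A^*)$ is within a factor $1\pm3\varepsilon$ of $\lambda\ell/h(d)$. If $s=n$, this follows from Step 3 and $\lambda L\to0$. Suppose $s<n$. Then $h_s\sim q^s\sim p^{1/10}$ and $h(d)\sim q^n$.

First we establish a gap. Let $w\le s$, $y=q^{s-w}$ and $(1-2\varepsilon)L\le k\le2L$. By (10),
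$$\Pr(a_w=k)=yq^{1-k}\Pr(a_w\ge k)\le2ye^{-(k-1)y}\le p^{11/10-2\varepsilon-o(1)}.$$
The last step uses that $ye^{-(k-1)y}$ decreases for $y\ge q^s$.

Consider pairs in which $v$ is a candidate, $\mathbf B_w\cap\mathbf B_v=\emptyset$ and $|a_w-a_v|\le L^{2/3}$. By the independence in Step 3, their expected number is at most
$$p^{-\varepsilon-o(1)}\cdot s\cdot3L^{2/3}\cdot p^{11/10-2\varepsilon}=p^{1/30-3\varepsilon-o(1)}\to0 .$$
So, with probability $1-O(\eta)$, every $w\in[s]\setminus\mathbf B_{Y^\circ}$ has $a_w\le a_{Y^\circ}-L^{2/3}$.

Next, for $w\le s\le t$, put $X_w(t)=q^{t-s}f(Z_w(t))/\lambda$. Let $I$ indicate that $t+1$ is an ancestor of $w$. Then
$$X_w(t+1)-X_w(t)=\frac p\lambda\,q^{t-s-Z_w(t)}\big(I-g(Z_w(t))\big),$$
so $X_w$ is a martingale. Whp all $a_w\le2L$. In that case $X_w(s)=a_w+o(1)$, the increments are bounded by $q^{-a_w}\le2$, and their conditional variances are at most $pq^{t-s}X_w(t)$. While $X_w\le3L$, these variances sum to at most $3L$.

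Apply Freedman's inequality to the stopped martingales. Except with probability $2s\exp(-\Omega(L^{1/3}))+o(1)=o(1)$,
$$|X_w(n)-a_w|\le L^{2/3}/3\qquad\text{for all }w\le s.$$
Together with the gap, this shows that $Y^\circ$ beats every other $w\le s$ in $[n]$. It also shows that $f(Z_{Y^\circ}(n))$ is within a factor $1\pm2\varepsilon$ of $\lambda Lq^{s-n}\sim\lambda\ell/h(d)$.

Finally, let $k$ be the least integer with $f(k)\ge\lambda Lq^{s-n}/2$. Then $f(k)\sim\lambda Lq^{s-n}/2$, so $Z_{Y^\circ}(n)>k$ on the event above. By (10),
$$\sum_{s<w\le n}\Pr(Z_w(n)>k)\le\sum_{w>s}\exp\big(-q^{n-w}f(k)/f(1)\big)\le\sum_{j\ge1}\exp(-e^{\lambda j}L/3)=o(1).$$
This completes Step 5. Since $\eta$ is arbitrary and $\varepsilon\le\eta$, (4) follows.

**Step 6: decoupling.** Define the finite measure
$$\nu(\cdot)=\sum_{v\le s}\Pr\big(v\text{ is a champion},\ (Z_v(n),H_v)\in\cdot\,\big).$$
Being a champion and the value of $Z_v(n)$ depend only on $(v_j)_{j\ge1}$ and $G'$. Given $\mathbf B_v$, the graph $G'$ is independent of the ancestors of $v$ and their wiring. With Proposition 3, this gives $\nu=\nu_0\otimes\mu_p$ for some measure $\nu_0$. Its mass is at most $1+O(\eta)$ by (13).

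Now add the condition $v=Y^*$ to each term. The resulting measure has mass $1-O(\eta)$ and lies below both $\nu$ and the law of $(A^*,H_{Y^*})$. That law is therefore within $O(\eta)$ of $\nu_0\otimes\mu_p$ in total variation, and its first marginal is within $O(\eta)$ of $\nu_0$. Let $\eta\to0$. ∎

### C.2 Proof of Corollary 7

By Theorem 6, $A^*\to\infty$ in probability, and we may treat $A^*$ as independent of the skeleton. Theorem 5 holds along every sequence $a\to\infty$, so we may condition on $A^*$.

For $d=O(\log n)$ we have $\ell\sim\log n$. In cases (a) to (e) respectively, (4) gives, in probability,
$$A^*\sim\frac{\log n}{h(d)},\qquad A^*\sim e^c\sqrt{\frac n{\log n}},\qquad A^*\sim e^c\sqrt n,\qquad\lambda A^*\to\log(1+e^c),\qquad\lambda A^*\to\infty .$$
Insert these in Theorem 5, using $\Phi(x,P)\sim(1-S_2)x^2/4$ as $x\to0$.

It remains to treat unbounded $c$. If $c\to-\infty$ in (c), then $A^*=o_P(\sqrt n)$, and the term $(\log A^*)/A^*$ gives the divergence. If $c\to\infty$ in (c), then $\lambda A^*\sqrt n/\log n\to\infty$, and (9) gives $\Phi(x,P)/x\ge(1-S_2)\min(x,1)/8$. If $c\to-\infty$ in (d), then $\lambda A^*\to0$, and (9) gives $\Phi(x,P)/x\le x/2$. ∎

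## D Proof of Theorem 8

We count a repeated choice of parent as two edges, which does not change the connectors. Reveal the nodes in decreasing order. An edge is *pending* at $t$ if its head is an ancestor of $Y$ with label above $t$ and its tail lies in $[t]$. Given the past, each pending edge *hits* $t$, meaning that its tail is $t$, independently with probability $1/t$.

Let $N(t)$ count the pending edges, and let $N_B(t)$ count those whose head is in class $B$. In this section $q=1-1/t$. Node $t$ joins $B$ exactly when it is hit and all hits come from $B$. So, for $t\ge2$ and conditionally on the past,
$$\mathbb E\,N_B(t-1)=qN_B+2(1-q^{N_B})q^{N-N_B},\qquad\operatorname{Var}N_B(t-1)\le10N_B/t.\tag{14}$$
For the variance, note that the number of hits from $B$ and the indicator of joining $B$ each have variance at most $N_B/t$. Both statements also hold with $N$ in place of $N_B$.

The probability $(1-q^{N_B})q^{N-N_B}$ lies between $(N_B/t)(1-N/t)$ and $N_B/t$. Hence $W_B(t)=(t+1)N_B(t)$ is a supermartingale as $t$ decreases. Its drift per step is at least $-2N^2/t$, and its conditional variance is at most $10W_B$.

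A class founded at $t_0$ starts with $W_B=2t_0$. Bounding $W_B$ by its martingale part gives, conditionally on the founding,
$$\mathbb EW_B\le2t_0,\qquad\mathbb EW_B^2\le24t_0^2.\tag{15}$$
The same bounds hold for $W=(t+1)N$ with $t_0=n$.

**The initial phase.** Let $t_1=\lfloor n/\log n\rfloor$. Janson (2023, Theorem 3.1) shows that whp the ancestors with labels at least $t_1$ form a tree. He couples this tree with a Yule process started from two particles, in time $\log(n/t)$, with labels displaced by at most $\log^2n$. So whp there are exactly two classes at $t_1$, founded by the two parents of $Y$. Call them 1 and 2. The proof of his Lemma 3.2, applied to each subtree, gives
$$\big(W_1(t_1),W_2(t_1)\big)/n\Rightarrow(\xi_1,\xi_2),$$
where $\xi_1,\xi_2$ are independent standard exponentials. Couple so that this convergence holds in probability. Put $\xi=\xi_1+\xi_2$ and $U=\xi_1/\xi$, which is uniform.

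Fix a large $T$. Between $t_1$ and $T\sqrt n$, (15) shows that each of $W,W_1,W_2$ has expected total drift $O(n/T^2)$ and martingale variance $O(nt_1)=o(n^2)$. Thus at $t=\lfloor T\sqrt n\rfloor$,
$$(W,W_1,W_2)/n=(\xi,\xi_1,\xi_2)+O_P(T^{-2})+o_P(1).\tag{16}$$

**The other classes stay small.** Every other class is founded at a node $t_0$ that is hit at least twice. This has probability at most $\mathbb EN(t_0)^2/t_0^2=O(n^2/t_0^4)$. By (15), summing over such classes,
$$\mathbb E\sum_B\big(N_B(t)/t\big)^2=O\Big(t^{-4}\sum_{t_0>t}n^2/t_0^2\Big)=O(n^2/t^5).\tag{17}$$

**The main phase.** Write $t=\tau\sqrt n$, $y=N/t$ and $y_i=N_i/t$. On $1/T\le\tau\le T$, (14) shows that the drift of $y_i$ per step is
$$\frac2t\,e^{-y}(e^{y_i}-1)+O(t^{-2}).$$
The same holds with $y$ in place of $y_i$. The martingale parts have total variance $O_T(n^{-1/2})$, and the drift functions are Lipschitz on $\{0\le y_i\le y\}$. By Doob's and Gronwall's inequalities, the process is uniformly within $o_P(1)$ of the solution of
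$$-\tau y'=2(1-e^{-y}),\qquad-\tau y_i'=2e^{-y}(e^{y_i}-1)$$
with the same values at $\tau=T$.

Along solutions, $\tau^2(e^y-1)$ and $(1-e^{-y_i})/(1-e^{-y})$ are constant. Use (16) and let $T\to\infty$. Uniformly on compact ranges of $\tau>0$, in probability,
$$1-e^{-y}\to u:=\frac{\xi}{\xi+\tau^2},\qquad1-e^{-y_1}\to Uu,\qquad1-e^{-y_2}\to(1-U)u .$$

Node $t$ is an ancestor with conditional probability $1-q^N\to u$. As in the proof of Proposition 4, it founds a class with conditional probability
$$q^N\Big(\psi(1-q^N)-\sum_B\psi(1-q^{N_B})\Big).$$
Each term satisfies $q^N\psi(1-q^{N_B})\le(N_B\log q)^2/2$. By (17), only classes 1 and 2 contribute in the limit.

In the range $1/T\le\tau\le T$, the numbers of ancestors and of founders differ from the sums of their conditional probabilities by $O_P(n^{1/4})$. Outside that range, the expected number of ancestors is $O(\sqrt n/T)$ by (15). Hence, in probability,
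$$\frac A{\sqrt n}\to\int_0^\infty u\,d\tau=\frac\pi2\sqrt\xi,\qquad\frac M{\sqrt n}\to\int_0^\infty(1-u)\big(\psi(u)-\psi(Uu)-\psi((1-U)u)\big)\,d\tau .$$

**Evaluating the integral.** Substitute $\tau=\sqrt\xi\,z$, so that $u=1/(1+z^2)$. Then $\rho\to J(1)-J(U)-J(1-U)$, where
$$J(\alpha)=\frac2\pi\int_0^\infty(1-u)\psi(\alpha u)\,dz .$$
With $b=\sqrt{1-\alpha}$,
$$F(\alpha):=\frac2\pi\int_0^\infty(1-u)\frac{\alpha u}{1-\alpha u}\,dz=\frac2\pi\int_0^\infty\frac{\alpha z^2\,dz}{(z^2+1)(z^2+b^2)}=1-b .$$
The power series of $\psi$ now gives
$$J(\alpha)=F(\alpha)-\int_0^\alpha\frac{F(x)}x\,dx=b-1+2\log\frac2{1+b}.$$
Since $(1+\sqrt U)(1+\sqrt{1-U})=(1+\sigma)^2/2$, the limit of $\rho$ equals $1-\sigma+4\log\frac{1+\sigma}2$.

Finally, $J(1)=2\log2-1$ and $\mathbb EJ(U)=2\log2-4/3$. As $0\le\rho\le1$, we conclude that $\mathbb E\rho\to5/3-2\log2$. ∎
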